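# Exact Limits of Optimization-based State Estimation under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which costs make a full information estimator (FIE) robustly stable on all discrete-time systems that share a given incremental input/output-to-state stability estimate. The estimate includes the current output, its output gain is at least linear, and no disturbance bound is known. We construct one smooth two-state system in this class that is the worst case at every horizon and for every continuous, increasing and coercive cost of the residual magnitudes. It turns the sufficient condition of Hu, Xie and You into a necessary and sufficient one, and gives a strictly weaker, sharp threshold for polynomial transients. For transients $cs^ab^t$ with $a>1$ and linear gains, we find the exact region of admissible prior and discount rates of weighted-norm costs. In particular, the discount rate cannot be below $b^{(\sqrt a-\sqrt{a-1})^2}$. For exponential transients with overshoot, no estimator of any kind combines fading memory with the transient bound of the max-term FIE on the worst-case system.

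## I. Introduction

A full information estimator (FIE) fits a trajectory to all past measurements, and is the usual reference for moving-horizon estimation. Rawlings and Ji [1] asked when the FIE of an incrementally input/output-to-state stable (i-IOSS) system is robustly globally asymptotically stable (RGAS) under bounded disturbances. Hu, Xie and You [2] answered with two conditions; see also [3], [4]. The cost should be comparable to the largest residual, and the weight on the prior should not fade too quickly relative to the i-IOSS transient $\beta$.

Later work concentrated on discounting. Allan, Rawlings and Teel [5] showed that i-IOSS implies a time-discounted estimate. Costs compatible with such an estimate give an FIE that also forgets old disturbances [6]–[8], and stabilizability can replace discounting [9]. Thus i-IOSS characterizes the *existence* of a robust estimator. The conditions on the *cost* in these works are only sufficient. Exact conditions are known for linear filters [10], but we know of none for the nonlinear FIE.

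This paper gives exact conditions for the class of all systems satisfying a given i-IOSS estimate with at least linear output gain. As in [2], the current output is included. We assume no known bound on the disturbances. Theorem 1 constructs a single member of the class such that any continuous error bound that an FIE achieves on it holds on the whole class. The costs may be any continuous, increasing and coercive functions of the residual magnitudes. The consequences for stability on the class are as follows.

- For max-term costs, the condition of [2] has a necessary and sufficient version, in which $\beta$ is replaced by its iterate (Corollary 1).
- For $\beta=c_1s^{a_1}(t+1)^{-b_1}$ and prior weight $c_2s^{a_2}(t+1)^{-b_2}$, the requirement $a_2/b_2\ge a_1/b_1$ of [2], [4] improves to $a_2/b_2>(a_1-1)/b_1$, and no further (Corollary 2).
- For $\beta=c_1s^{a_1}b_1^t$ with $a_1>1$ or $a_1=1<c_1$, the threshold of [2] is sharp. Moreover, no estimator with fading memory retains the transient bound of the max-term FIE (Corollaries 2 and 3).
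- For the same $\beta$ with $a_1>1$ and linear gains, the admissible exponents of discounted norm costs, including least squares, form a region bounded by a conic and cut off at a critical discount. The same region limits all estimators (Corollary 4).

Section II formulates the problem, and Section III proves these results. Section IV gives examples, and Section V concludes.

## II. Full Information Estimation

We use the notation of [2]. Thus $|\cdot|$ is the Euclidean norm, $\|\boldsymbol w\|_{i:j}=\max_{i\le k\le j}|w(k)|$, and an empty maximum is zero. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. A nondecreasing $F:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with $F(0+)=0$ has a $\mathcal K_\infty$ majorant, for instance $r+\int_1^2F(ur)\,du$. The following lemma is of a standard type.

**Lemma 1.** *Let $E(s,\delta,t)\in\mathbb R_{\ge 0}$, defined for $s,\delta\ge0$ and integers $t\ge0$, be nondecreasing in $s$ and $\delta$. Suppose that $E(r,r,t)\to0$ as $r\to0$ for each $t$. Suppose also that, for some $\kappa\in\mathcal K_\infty$, $\limsup_{t\to\infty}E(s,\delta,t)\le\kappa(\delta)$ for all $s\ge0$ and $\delta>0$. Then $E(s,\delta,t)\le\beta_x(s,t)+\alpha(\delta)$ for some $\beta_x\in\mathcal{KL}$ and $\alpha\in\mathcal K_\infty$.*

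*Proof.* The function $\sup_tE(r,r,t)$ is finite. It tends to zero with $r$, by the second hypothesis for large $t$ and the first for the remaining $t$. Let $\kappa_1\in\mathcal K_\infty$ majorize it, and for real $t$ put
$$F(s,t)=\sup\{(E(s,\delta,\tau)-\kappa(2\delta))_+:\ \delta\le s,\ \tau\ge t\}\le\kappa_1(s).$$
Then $E(s,\delta,t)\le F(s,t)+\kappa(2\delta)+\kappa_1(\delta)$.

Given $\epsilon>0$, round each $\delta\le s$ up to one of finitely many values $\epsilon,2\epsilon,4\epsilon,\dots$ This gives $\limsup_tF(s,t)\le\kappa(\epsilon)$, so $F(s,t)\to0$. Since $F$ is monotone in each argument, it has the $\mathcal{KL}$ majorant $se^{-t}+\int_1^2\!\int_0^1F(us,t-\tau)\,d\tau\,du$. ∎

Consider a system with continuous $f$ and $h$ on Euclidean spaces of any dimensions,
$$x^+=f(x,w),\qquad y=h(x)+v.\tag{1}$$
The data at time $t$ are a prior $\bar x_0$ and $y(0),\dots,y(t)$. An *estimator* is any rule mapping the data to an estimate $\hat x(t)$. An *explanation* of the data is a triple $(\boldsymbol\chi,\boldsymbol\omega,\boldsymbol\nu)$ with $\chi^+=f(\chi,\omega)$ and $y=h(\chi)+\nu$. Its *profile* is the vector $z\in\mathbb R_{\ge0}^{2t+2}$ with entries
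$$z^x=|\chi(0)-\bar x_0|,\qquad z^w_i=|\omega(i)|\ \ (i<t),\qquad z^v_i=|\nu(i)|\ \ (i\le t).$$
The true trajectory is one explanation. Write $\delta_k(z)=\max\{z^w_{t-k},z^v_{t-k}\}$ for the residual of age $k$, with $z_t^w:=0$, and let $\delta(z)=\max_k\delta_k(z)$.

Given costs $V_t$, the FIE returns the final state $\chi(t)$ of a solution of
$$\text{FIE:}\qquad\min\ V_t(z)\quad\text{over all explanations of the data.}\tag{2}$$
Unlike in [2], the residuals are not restricted to known sets.

**Definition 1** (Error bound, RGAS). An *error bound* $B$ is a sequence of continuous functions $B_t$ of the profile. An estimator *obeys* $B$ if $|x(t)-\hat x(t)|\le B_t(z)$ for all times, priors and trajectories, where $z$ is the true profile. It is *RGAS* if it obeys $\beta_x(z^x,t)+\alpha(\delta(z))$ for some $\beta_x\in\mathcal{KL}$ and $\alpha\in\mathcal K$.

## III. Exact Conditions for RGAS of the FIE

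We begin with two definitions and a lemma.

**Definition 2** (i-IOSS [2], [11]). For $\Theta=(\beta,\alpha_1,\alpha_2)\in\mathcal{KL}\times\mathcal K\times\mathcal K$, let $\mathcal S(\Theta)$ be the class of systems (1) in which any two trajectories satisfy, for all $t\ge0$,
$$|x(t)-x'(t)|\le\beta(|x(0)-x'(0)|,t)+\alpha_1(\|\boldsymbol w-\boldsymbol w'\|_{0:t-1})+\alpha_2(\|h(\boldsymbol x)-h(\boldsymbol x')\|_{0:t}).\tag{3}$$

**Definition 3** (Scenario). A *scenario* of length $t$ is a triple $(z,z',d)$ of two profiles and numbers $d_0,\dots,d_t\ge0$ such that
$$|z^x-z'^x|\le d_0\le z^x+z'^x\tag{4}$$
and, for all $0\le i\le j\le t$,
$$d_j\le\beta(d_i,j-i)+\alpha_1(\|z^w+z'^w\|_{i:j-1})+\alpha_2(\|z^v+z'^v\|_{i:j}).\tag{5}$$
It is *strict* if all $d_i>0$ and all inequalities (5) are strict.

A scenario is a finite list of numbers and refers to no system.

**Lemma 2.** *Let $G:\mathbb R^2\to\mathbb R^3$ be continuous and proper, and let $\Lambda:\mathbb R^2\to\mathbb R_{\ge0}$ be locally bounded. There is a smooth $\psi:\mathbb R^3\to\mathbb R^3$ such that, for all $x,x'$,*
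$$|\psi(G(x))-\psi(G(x'))|\ge\max\{\Lambda(x),\Lambda(x')\}\,|G(x)-G(x')|.$$

*Proof.* By properness there is a smooth nondecreasing $N\ge0$ with $N(|G(x)|^2)\ge2\Lambda(x)$. Put $\psi(y)=N(|y|^2)y$. With $n=N(|y|^2)$ and $n'=N(|y'|^2)$,
$$\langle\psi(y)-\psi(y'),y-y'\rangle=\tfrac12(n+n')|y-y'|^2+\tfrac12(n-n')(|y|^2-|y'|^2).$$
The last term is nonnegative, and the Cauchy–Schwarz inequality gives the claim. ∎

The next two assumptions are in force throughout this section.

**Assumption 1.** There is $c_0>0$ with $\alpha_2(r)\ge c_0r$ for all $r\ge0$.

**Assumption 2.** Each $V_t$ is continuous and nondecreasing in every entry of $z$. It increases strictly when all entries increase, and tends to infinity as $|z|\to\infty$.

Assumption 2 guarantees that (2) has a solution. It allows sums, maxima and their mixtures, with or without discounting.

**Theorem 1** (A universal worst-case system). *For every $\Theta$ satisfying Assumption 1 there is a system $\Sigma\in\mathcal S(\Theta)$, with $x\in\mathbb R^2$, $w\in\mathbb R$, $y\in\mathbb R^4$ and $f,h\in C^\infty$, such that the following hold for every error bound $B$.*

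*a) If some estimator for $\Sigma$ obeys $B$, then $d_t\le B_t(z)+B_t(z')$ for every scenario.*

*b) For every cost satisfying Assumption 2, these statements are equivalent:*

1. *the FIE of $\Sigma$ obeys $B$ for some selection of minimizers;*
2. *$d_t\le B_t(z)$ for every scenario with $V_t(z')\le V_t(z)$;*
3. *the FIE of every system in $\mathcal S(\Theta)$ obeys $B$ for every selection of minimizers.*

*Proof.* We realize a dense set of scenarios as pairs of trajectories of one system. Its output will reveal the state except near these pairs.

*(i) Listing the scenarios.* Given a scenario, add $\epsilon>0$ to all entries of $z^w$ and $z^v$, and add $\epsilon'\in(0,\epsilon]$ to $z^x$ and to every $d_i$. This preserves (4). Each $\alpha_2$-term in (5) increases strictly, so the result is strict for small $\epsilon'$. Hence every scenario is a limit of strict ones with the same $z'$ and with every entry of $z$ larger.

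For each $t$ choose a countable dense subset of the strict scenarios of length $t$. Arrange all chosen scenarios in one list in which each occurs infinitely often. Partition the positive integers into consecutive blocks, giving an entry $(z,z',d)$ of length $t$ a block $m_0,\dots,m_0+t$. For $m=m_0+j$ in this block, put $j(m)=j$ and
$$P_m^\pm=(m,\pm d_j/2),\qquad e_m^-=-z_j^v,\qquad e_m^+=z_j'^v.$$
If $j<t$, also put $w_m^-=-z_j^w$ and $w_m^+=z_j'^w$. Choose smooth functions $r:\mathbb R\to(0,\infty)$ and $e:\mathbb R^2\to\mathbb R$ with $P_m^\pm=(m,\pm r(m))$ and $e(P_m^\pm)=e_m^\pm$.

*(ii) The dynamics.* Around each point $(P_m^\pm,w_m^\pm)\in\mathbb R^3$ take a smooth bump with values in $[0,1]$. Let it be supported in the ball of radius $\min\{r(m),1\}/3$ and equal to $1$ only at the center. These balls are disjoint and locally finite. Let $u(x,w)$ be the sum of the bumps, each taken with its sign $\pm$. For $x=(\xi,\zeta)$ define
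$$f(x,w)=\big(\xi+1,\ r(\xi+1)\,u(x,w)\big).$$
Then $f(P_m^\pm,w_m^\pm)=P_{m+1}^\pm$, so each block carries a lower and an upper trajectory.

Suppose that $f(x_n,w_n)\to P_m^\pm$. Then $\xi_n\to m-1$ and $u(x_n,w_n)\to\pm1$. So $m-1$ carries bumps, which means $j(m)\ge1$, and $(x_n,w_n)\to(P_{m-1}^\pm,w_{m-1}^\pm)$. Applying this observation $j(m)+1$ times shows that for any $\eta_m>0$ there is $\epsilon_m\in(0,\eta_m]$ with the following property.

> **(R)** If a trajectory on $0,\dots,T$ has $|x(T)-P_m^\pm|<\epsilon_m$, then $T\le j(m)$. Moreover, for $0\le k\le T$, the quantities $x(T-k)$, $e(x(T-k))$ and, if $k\ge1$, $w(T-k)$ are within $\eta_m$ of $P^\pm_{m-k}$, $e^\pm_{m-k}$ and $w^\pm_{m-k}$, respectively.

We choose $\eta_m\le1/m$ so small that the strict inequalities (5) of the block of $m$ survive two changes. The left side is increased by $2\eta_m$, and the magnitudes inside $\beta,\alpha_1,\alpha_2$ are decreased by $2\eta_m$, though not below zero.

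*(iii) The output.* Let $\varphi\ge0$ be smooth on $\mathbb R$ and vanish exactly at the positive integers. Put
$$G(\xi,\zeta)=\Big(\xi,\ \zeta^2,\ \zeta\big[\varphi(\xi)+(\zeta^2-r(\xi)^2)^2\big]\Big).$$
This map is proper. It is an immersion, because the bracket is positive at $\zeta=0$. Distinct points have the same image exactly when they are $P_m^-$ and $P_m^+$ for some $m$.

Call two states *twins* if, for some $m$, one is at distance less than $\epsilon_m$ from $P_m^-$ and the other from $P_m^+$. Let $K(R)$ be the supremum of $|x-x'|/|G(x)-G(x')|$ over distinct non-twin states of norm at most $R$, with $K(0)=0$. This supremum is finite. Otherwise a sequence of such pairs with diverging ratios would converge to a pair with equal images. The non-twin pairs form a closed set, so the two limit points coincide. This is impossible, since an immersion is locally bi-Lipschitz.

Let $\mu_m$ be the infimum of $|G(x)-G(P_m^+)|$ over states at distance at least $\epsilon_m$ from both $P_m^\pm$. Properness gives $\mu_m>0$. Apply Lemma 2 with $\Lambda(x)=K(|x|)/c_0$, increased by $m/\mu_m$ at each point $P_m^+$. Define $h=(\psi\circ G,e)$. Then
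$$|x-x'|\le c_0|h(x)-h(x')|\quad\text{if }x,x'\text{ are not twins},\tag{6}$$
$$|\psi(G(x))-\psi(G(P_m^+))|\ge m\quad\text{if }|x-P_m^\pm|\ge\epsilon_m\text{ for both signs}.\tag{7}$$

*(iv) $\Sigma=(f,h)$ belongs to $\mathcal S(\Theta)$.* Take two trajectories on $0,\dots,T$. If their final states are not twins, (3) follows from (6) and Assumption 1.

If they are twins at $m$, put $j=j(m)$ and $i=j-T$. By (R), $i\ge0$, the final distance is at most $d_j+2\eta_m$, and the initial distance is at least $d_i-2\eta_m$. At time $k-i$ the disturbances differ by at least $z_k^w+z_k'^w-2\eta_m$, and the last output components by at least $z_k^v+z_k'^v-2\eta_m$. The choice of $\eta_m$ now gives (3).

*(v) Proof of a).* Take an entry of the list, with block $m_0,\dots,m_0+t$. By (4), some $\bar x_0\in\mathbb R^2$ has distance $z^x$ from $P_{m_0}^-$ and $z'^x$ from $P_{m_0}^+$. Consider this prior and the measurements
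$$y(i)=\big(\psi(G(P_{m_0+i}^+)),\,0\big),\qquad0\le i\le t.\tag{8}$$
The lower and upper trajectories explain these data with profiles $z$ and $z'$, and they end $d_t$ apart. Either can be the true one, so $d_t\le B_t(z)+B_t(z')$. By (i) and continuity this extends to all scenarios.

*(vi) Proof of b).* Clearly 3 implies 1. To see that 2 implies 3, let $z$ be the true profile, $z'$ that of a minimizer, and $d_i=|x(i)-\chi(i)|$. Then $V_t(z')\le V_t(z)$, and (4) is the triangle inequality. Since $h(x)-h(\chi)=\nu-v$, applying (3) from time $i$ to time $j$ gives (5).

Now assume 1, and fix a listed scenario with $V_t(z')<V_t(z)$. Consider an occurrence whose block ends at $m$, with the data of (v) and the lower trajectory as the truth. Any minimizer has a profile $\hat z$ with $V_t(\hat z)\le V_t(z')$. Its entries are therefore bounded independently of the occurrence. For large $m$, (7) forces $\chi(t)$ to lie within $\epsilon_m$ of $P_m^-$ or of $P_m^+$.

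In the first case (R) gives $\hat z\ge(z-1/m)_+$ entrywise. For large $m$ this implies $V_t(\hat z)>V_t(z')$, a contradiction. So the second case holds, and the error is at least $d_t-1/m$. Letting $m\to\infty$ gives $d_t\le B_t(z)$.

By density this extends to all strict scenarios with $V_t(z')<V_t(z)$. The perturbation in (i) strictly increases $V_t(z)$ and fixes $z'$, so statement 2 follows. ∎

**Remark 1.** Step (v) is the two-trajectory argument by which i-IOSS is shown to be necessary for estimation [5], [11]. The implication from 2 to 3 is the comparison argument of [1], [2], applied on every subinterval. The idea of realizing feasible numerical data by an actual member of a class is borrowed from performance estimation in convex optimization [12]. The contribution here is the realization itself, with no loss in $\Theta$ and for all costs at once.

We say that the FIE is *RGAS on $\mathcal S(\Theta)$* if it is RGAS for every member and every selection of minimizers. By Theorem 1, it suffices to test $\Sigma$.

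We first treat the *max-term costs* of [2]–[4]:
$$V_t(z)=\rho(z^x,t)+l_t(z^w,z^v),\qquad\underline\gamma(\delta(z))\le l_t(z^w,z^v)\le\bar\gamma(\delta(z)).\tag{9}$$
Here $\rho\in\mathcal{KL}$, and $\rho(\cdot,t),\underline\gamma,\bar\gamma\in\mathcal K_\infty$. Let $R_t$ be the inverse of $\rho(\cdot,t)$. Define the *iterated transient* $\beta^*(s,t;c)$ as the supremum of $d_t$ over nonnegative sequences with $d_0\le s$ and
$$d_j\le\beta(d_i,j-i)+c,\qquad0\le i\le j\le t.\tag{10}$$

**Corollary 1.** *The FIE with cost (9) is RGAS on $\mathcal S(\Theta)$ if and only if, for some $\kappa\in\mathcal K_\infty$,*
$$\limsup_{t\to\infty}\beta^*\big(s+R_t(c),t;c\big)\le\kappa(c)\qquad\text{for all }s\ge0,\ c>0.\tag{11}$$

*Proof.* Assume (11), and take a scenario with $V_t(z')\le V_t(z)$. Put $s=z^x$, $\delta=\delta(z)$ and $c'=\rho(s,t)+\bar\gamma(\delta)$. Then $z'^x\le R_t(c')$ and $\delta(z),\delta(z')\le\underline\gamma^{-1}(c')$. Let $\pi(r)=r+(\alpha_1+\alpha_2)(2\underline\gamma^{-1}(r))$ and $c=\pi(c')$. It follows that
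$$d_t\le E(s,\delta,t):=\beta^*(s+R_t(c),t;c).$$
The function $E$ is nondecreasing in $s$ and $\delta$. It is at most $\beta(s+R_t(c),t)+c$, which tends to zero with $(s,\delta)$ for fixed $t$. For $\delta>0$ we eventually have $\rho(s,t)\le\bar\gamma(\delta)$, so $\limsup_tE\le\kappa(\pi(2\bar\gamma(\delta)))$. Lemma 1 and Theorem 1 give RGAS.

Conversely, let the FIE of $\Sigma$ be RGAS with functions $\beta_x,\alpha$. Let $d$ satisfy (10) with $d_0\le s+R_t(c)$, and put $r=c/c_0+\underline\gamma^{-1}(c)$. Take
$$z^x=\min\{s,d_0\},\qquad z'^x=d_0-z^x,\qquad z^v\equiv r,$$
with all other entries zero. This is a scenario with $V_t(z')\le c\le V_t(z)$. Theorem 1 gives $d_t\le\beta_x(s,t)+\alpha(r)$, which proves (11). ∎

Assumption 2 of [2] implies (11) through the one-step estimate $\beta^*\le\beta+c$. Some such condition is unavoidable, since no prior weight works for all $\beta$. Indeed, for $\beta(s,t)=s\rho(s,t)$ the constant sequence $d_i=R_t(1)$ satisfies (10), and $R_t(1)\to\infty$.

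For the two families studied in [2], condition (11) can be evaluated.

**Corollary 2.** *Consider a cost (9), with all constants below positive.*

*a) Let $\beta=c_1s^{a_1}(t+1)^{-b_1}$ and $\rho=c_2s^{a_2}(t+1)^{-b_2}$. The FIE is RGAS on $\mathcal S(\Theta)$ if and only if*
$$\frac{a_2}{b_2}>\frac{a_1-1}{b_1}.$$

*b) Let $\beta=c_1s^{a_1}b_1^t$ and $\rho=c_2s^{a_2}b_2^t$ with $b_1,b_2<1$, where $a_1>1$ or $a_1=1\le c_1$. The FIE is RGAS on $\mathcal S(\Theta)$ if and only if $b_2^{1/a_2}\ge b_1^{1/a_1}$.*

*Proof.* Write $C=(c/c_2)^{1/a_2}$.

a) Here $R_t(c)=C(t+1)^p$ with $p=b_2/a_2$. If $p(a_1-1)\ge b_1$, choose $c$ with $c_1C^{a_1-1}\ge1$. The constant sequence $d_i=R_t(c)$ then satisfies (10), so (11) fails.

Otherwise choose $q>p$ with $a_1q-b_1<q$. Given $c$, take $k_0\ge2$ such that
$$c_1k^{a_1q}(k/2)^{-b_1}+c\le\lfloor k/2\rfloor^q\qquad\text{for all }k\ge k_0.$$
Fix $s$ and an integer $n\ge0$, and put $T=t-n$. For large $t$ we have $d_0\le s+R_t(c)\le T^q$. By (10), the property $d_{T-k}\le k^q$ passes from any $k\ge k_0$ to $\lfloor k/2\rfloor$. It holds at $k=T$, and hence at some $k<k_0$. Therefore $d_t\le\beta(k_0^q,n)+c$. Since $n$ is arbitrary, (11) holds with $\kappa(c)=c$.

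b) Here $R_t(c)=Cb_2^{-t/a_2}$. Under the stated inequality, $\beta^*\le\beta+c$ gives (11) with $\kappa(c)=c_1C^{a_1}+c$, as in [2].

If the inequality fails, take any $r\ge1$ with $c_1r^{a_1-1}\ge1$ and put $d_i=rb_1^{(i-t)/a_1}$. Then $\beta(d_i,j-i)=c_1d_j^{a_1}\ge d_j$, and $d_0\le R_t(1)$ for large $t$. Since $d_t=r$ can be arbitrarily large, (11) fails. ∎

A max-term FIE can reproduce the transient of the system. For
$$V_t(z)=\beta(2z^x,t)+(\alpha_1+\alpha_2)(2\delta(z)),$$
every scenario has $d_t\le V_t(z)+V_t(z')$, so the FIE obeys $2V$. When $\beta=c_1s^{a_1}b_1^t$, the transient term of this bound is $2^{a_1+1}\beta(z^x,t)$. The bounds of [5]–[8] have a different merit, namely that old disturbances fade. The two merits cannot be combined, however slow the fading.

**Corollary 3.** *Let $\beta=c_1s^{a_1}b_1^t$ with $0<b_1<1$, where $a_1>1$ or $a_1=1<c_1$. No estimator for $\Sigma$ obeys a bound of the form*
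$$\kappa\big(\beta(z^x,t)\big)+\max_{0\le k\le t}\gamma(\delta_k(z),k),\qquad\kappa\in\mathcal K_\infty,\ \gamma\in\mathcal{KL}.$$

*Proof.* Put $u_k=\max\{u\in[0,k]:\gamma(u,k)\le1\}$. This sequence is nondecreasing and unbounded. Choose $A_0>0$ with $c_1A_0^{a_1-1}>1$ and let $A_{n+1}=c_1A_n^{a_1}$, so that $A_n$ increases to infinity. Put $\sigma=b_1^{1/a_1}\ge b_1$.

Fix $N$, and choose integers $0=k_0<\dots<k_{N+1}$ with $\alpha_2(u_{k_{n+1}})\ge A_N\sigma^{-k_n}$ for $0\le n\le N$. Let $t=k_{N+1}-1$ and
$$d_{t-k}=A_{N-n}\,\sigma^{-k}\qquad\text{for }k_n\le k<k_{n+1}.$$
Take $z=0$, $z'^x=d_0$, $z'^w=0$ and $z'^v_{t-k}=u_k$.

To verify (5), let ages $k\ge k'$ lie in the intervals numbered $n\ge n'$. If $n\le n'+1$, then
$$\beta(d_{t-k},k-k')=A_{N-n+1}b_1^{-k'}\ge d_{t-k'}.$$
If $n\ge n'+2$, then $\alpha_2(u_k)\ge A_N\sigma^{-k_{n'+1}}\ge d_{t-k'}$. So we have a scenario, with $\beta(z'^x,t)=A_1$. If an estimator obeyed the bound, Theorem 1a) would give $A_N=d_t\le\kappa(A_1)+1$ for every $N$, which is false. ∎

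We finally determine the exact price of exponential fading. Fix $\mu\in[1,\infty]$, and let $W_t(z)$ be the $\ell^\mu$ norm of the vector with entries
$$\sigma^tz^x,\qquad\lambda^{t-i}z^w_i,\qquad\lambda^{t-i}z^v_i.$$
For $\mu=2$, minimizing $W_t$ is least squares with discount factor $\lambda^2$.

**Corollary 4.** *Let $\beta=c_1s^ab^t$ with $a>1$ and $0<b<1$, and let $\alpha_i(r)=g_ir$ with $g_i>0$. Write $\sigma=b^p$ and $\lambda=b^\theta$ with $p,\theta>0$. The following are equivalent:*

*a) the exponents satisfy*
$$\theta\le\theta^*:=\big(\sqrt a-\sqrt{a-1}\big)^2,\qquad p\le p^*(\theta):=\frac{1+\theta+\sqrt{(1+\theta)^2-4a\theta}}{2a};\tag{12}$$

*b) the FIE with cost $W_t$ is RGAS on $\mathcal S(\Theta)$;*

*c) some estimator for $\Sigma$ obeys $\kappa(W_t(z))$ for some $\kappa\in\mathcal K_\infty$.*

*When they hold, this FIE obeys a bound $\kappa(W_t(z))$ on all of $\mathcal S(\Theta)$.*

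*Proof.* Let $Q_\theta(q)=aq^2-(1+\theta)q+\theta$. We have $\theta^*<1$. For $\theta<1$, the roots of $Q_\theta$ are real exactly when $\theta\le\theta^*$, and $p^*(\theta)$ is then the larger one.

*(i) Sufficiency of (12).* Put $q=p^*(\theta)$. The vertex of $Q_\theta$ lies to the left of $1/a$, and $Q_\theta(1/a)=\theta(1-1/a)>0$. Hence $aq<1$. The identity $\theta(1-q)=q(1-aq)$ then gives $\theta<q$.

Let $H(r)$ be the supremum of $d_t$ over scenarios of all lengths with $W_t(z),W_t(z')\le r$. For such a scenario write $D(k)=d_{t-k}$ and $g=2(g_1+g_2)$. Then $D(t)\le2rb^{-qt}$ and
$$D(k')\le c_1D(k)^ab^{k-k'}+grb^{-\theta k},\qquad0\le k'\le k\le t.\tag{13}$$
Since $aq<1$, we can choose $M=b^{-L}\ge\max\{1,2r\}$ with $(c_1+gr)b^{-q}M^{aq}\le M$.

Suppose that $D(k)\le Mb^{-qk}$, as holds at $k=t$, and that $k\ge1$. Put
$$\tau=\theta k/q-aL=(1+\theta-aq)k-aL<k.$$
The first term on the right of (13) is at most $c_1b^{\tau-k'-\theta k}$. If $\tau\ge0$, take $k'=\lfloor\tau\rfloor$. Since $\theta k\le q(k'+1)+aqL$,
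$$D(k')\le(c_1+gr)b^{-\theta k}\le Mb^{-qk'},$$
and the argument repeats at the smaller age $k'$. If $\tau<0$, then $\theta k<L$, and (13) gives $D(0)\le c_1M^a+grM$. The process either ends in this case or reaches age zero with $D(0)\le M$. Thus $H(r)<\infty$.

Next fix $n$, put $\epsilon=\min\{\sigma,\lambda\}^n$, and let $r\le\epsilon$. If $t\ge n$, truncating the scenario to length $t-n$ leaves both costs at most $1$. Hence $d_t\le\beta(H(1),n)+gr/\epsilon$. If $t<n$, then $d_t\le\beta(2r/\epsilon,0)+gr/\epsilon$. Letting $r\to0$ and then $n\to\infty$ shows that $H(0+)=0$.

So $H$ has a majorant $\kappa\in\mathcal K_\infty$, and by Theorem 1 the FIE obeys $\kappa(W_t(z))$ on $\mathcal S(\Theta)$. This proves c). It also proves b), since $W_t(z)\le\sigma^tz^x+2\delta(z)/(1-\lambda)$.

*(ii) Necessity of (12).* Suppose that (12) fails. Its solution set is closed in $(0,\infty)^2$, so it also fails at $(p,\vartheta)$ for some $\vartheta\in(0,\theta)$. Put $p_0=\min\{p,1/a\}$. We claim that
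$$\epsilon:=\min_{p_0\le q\le1/a}Q_\vartheta(q)>0.$$
Indeed, suppose that $Q_\vartheta(q)\le0$ at such a $q$. Then $q<1/a$, so $p=p_0\le q$. Also $\vartheta(1-q)\le q(1-aq)$, so $\vartheta<1$. Since $Q_\vartheta$ has real roots, $\vartheta\le\theta^*$ and $p\le q\le p^*(\vartheta)$, a contradiction.

For $t\ge1$ define $\ell(t)=p_0t$ and, by descending induction on $k'$,
$$\ell(k')=\min_{k'<k\le t}\max\{a\ell(k)-k+k',\ \vartheta k\}\ge0.\tag{14}$$
With $C=c_1^{-1/(a-1)}$, put
$$d_{t-k}=Cb^{-\ell(k)},\qquad z'^x=d_0,\qquad z'^w=0,\qquad z'^v_{t-k}=(C/g_2)\,b^{-\vartheta k}.$$
Since $p_0\le p$ and $\vartheta<\theta$, we have $W_t(z')\le r$ for a constant $r$ independent of $t$. Take $z^x=0$, $z^w=0$ and $z^v\equiv r$, so that $r\le W_t(z)\le r/(1-\lambda)$.

Note that $\beta(d_{t-k},k-k')=Cb^{-(a\ell(k)-k+k')}$. So (5) follows from (14) when $k>k'$, and from $\ell\ge0$ when $k=k'$. Thus $(z,z',d)$ is a scenario. By Theorem 1, either b) or c) would bound $d_t$ independently of $t$. We show that $\ell(0)$ grows at least linearly.

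Following minimizers in (14) from age zero gives ages $t=k_0>\dots>k_N=0$ with
$$\ell(k_{n+1})=\max\{a\ell(k_n)-k_n+k_{n+1},\ \vartheta k_n\}.$$
For $q\in[0,1]$, this maximum is at least the average of its terms with weights $q$ and $1-q$. Rearranging gives
$$\ell(k_{n+1})-qk_{n+1}\ge aq\big(\ell(k_n)-qk_n\big)+Q_\vartheta(q)k_n.\tag{15}$$
Put $q_n=\min\{p_0+(n-1)\epsilon,1/a\}$ and $\Delta_n=\ell(k_n)-q_nk_n$, so that $\Delta_0=\epsilon t$. Apply (15) with $q=q_{n+1}\in[p_0,1/a]$. Since $aq(q-q_n)\le\epsilon\le Q_\vartheta(q)$, we obtain $\Delta_{n+1}\ge aq_{n+1}\Delta_n$. Therefore
$$\ell(0)=\Delta_N\ge\epsilon t\prod_{n\ge1}aq_n.$$
The factors lie in $(0,1]$, and all but finitely many equal $1$. The product is thus a positive constant, and $d_t$ grows exponentially in $t$. ∎

**Remark 2.** Restarting a stability estimate to obtain fading memory at *some* rate is well known [5], [13], [14]. Corollary 4 identifies all attainable rates for its class. A threshold set by a discriminant, as in (12), also occurs in the linear search problem [15].

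## IV. Examples

The obstruction in Corollary 2b) already appears in a very simple system. In the example of [2], replace the cubic sensor by a saturating one:
$$x^+=0.9x+w,\qquad y=\tanh x+v.$$
This system satisfies (3) with $\beta=0.9^ts$, $\alpha_1(r)=10r$ and $\alpha_2(r)=r$. Take
$$V_t=b_2^t|\chi(0)-\bar x_0|^2+\|\boldsymbol\omega\|_{0:t-1}^2+\|\boldsymbol\nu\|_{0:t}^2.$$
The FIE is RGAS for $0.81\le b_2<1$.

Now let $b_2<0.81$, $x(0)=\bar x_0=0$, $w\equiv0$ and $v\equiv1$. For $L>0$, the explanation with $\chi(0)=0.9^{-t}L$ and $\omega\equiv0$ costs $L^2(b_2/0.81)^t+(1-\tanh L)^2$. Since $L$ is arbitrary, the optimal cost tends to zero. Hence $\tanh\hat x(t)\to1$, so $\hat x(t)\to\infty$ while the true state stays at zero.

For the polynomial transient $\beta=c_1s^2/(t+1)$ and prior weight $s^2(t+1)^{-b_2}$, the condition of [2] allows $b_2\le1$. By Corollary 2a), the exact range is $0<b_2<2$.

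Lastly, let $\beta=c_1s^2\,0.81^t$ with linear gains. Corollary 4 gives the following boundary, rounded to four digits.

| $\theta$ | discount rate $\lambda$ | smallest admissible prior rate $\sigma$ |
|---|---|---|
| $\to0$ | $\to1$ | $\to0.9$ |
| $1/10$ | $0.9791$ | $0.9124$ |
| $1/6$ | $0.9655$ | $0.9322$ |
| $3-2\sqrt2$ | $0.9645$ | $0.9401$ |
| larger | smaller | none |

The first row recovers the threshold of [2]. Although the transient decays at rate $0.81$, least squares with discount factor $\lambda^2\le0.93$ is not RGAS on this class for any $\sigma\in(0,1)$.

## V. Conclusions

For each i-IOSS estimate with at least linear output gain, one smooth planar system decides which continuous error bounds an FIE can guarantee, for all costs satisfying Assumption 2. It shows that the polynomial condition of [2] can be relaxed to a sharp one. For transients with overshoot, it shows that the exponential condition cannot be relaxed and that fading memory must be paid for in the transient.

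The necessity statements concern the whole class $\mathcal S(\Theta)$, with the current output included and no known disturbance bound. The system $\Sigma$ need not be globally Lipschitz, and its process disturbance is not additive. Narrower classes may admit better thresholds, and determining them remains open.
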